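# Tail Gini Functional of Index Constituents: Sharp Limits of Extrapolation under Asymptotic Independence

Claude

*Autonomous unpublished manuscript*

Wang, Chen and Li (2023) extrapolate the tail Gini functional of a loss that is asymptotically independent of a systemic variable, and apply the method to stocks and a market index. This paper determines how far the extrapolation can go when the index is a weighted average of the stocks. We consider nonnegative losses with Pareto-type tails, a common extreme value index $\gamma\in(0,1)$, and a common integrable Ledford–Tawn limit with coefficient $\eta\in(1/(1+\gamma),1)$. We give necessary and sufficient conditions on the weights for some joint law to satisfy the model, for every stock, down to a level $p\to0$. With $d$ equal weights and $N=p^{1-1/\eta}$, the Ledford–Tawn relation is possible if and only if $d\gg N^{\min\{1,\gamma(1+\eta)\}}$. The extrapolation formula can hold along with it if and only if $d\gg N^{1/(1-\gamma)}$. We also find the range of the factor by which the formula understates the total tail Gini functional. For equally weighted real losses whose gains have a bounded moment, we find the critical order of $d$, which has three regimes.

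## 1 Introduction

The tail Gini functional of Furman, Wang and Zitikis (2017) measures the dispersion of a loss beyond a high quantile. For a loss $X$ and a systemic variable $Y$ with distribution functions $F_1$ and $F_2$, its bivariate version is
$$
\mathrm{TG}_t(X;Y)=\frac4t\operatorname{Cov}\big(X,F_2(Y)\mid F_2(Y)>1-t\big).
$$
Hou and Wang (2021) estimate it under asymptotic dependence. Wang, Chen and Li (2023), cited below as WCL, work in the model of Ledford and Tawn (1996),
$$
\mathbf P\big(1-F_1(X)<tx,\ 1-F_2(Y)<ty\big)\sim t^{1/\eta}\tau(x,y),\qquad t\to0, \tag{1}
$$
with $\eta<1$. They start from the relation of Sun and Chen (2022),
$$
\mathrm{TG}_t(X;Y)\sim\phi_0\,t^{1/\eta-1}Q_1(1-t), \tag{2}
$$
where $Q_1$ is the quantile function of $X$ and $\phi_0$ depends on $\tau$ and the tail index. By extrapolating along (2), they obtain an asymptotically normal estimator at levels $p=O(1/n)$. Cai and Musta (2020) give the corresponding theory for the marginal expected shortfall.

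In the application of WCL, $Y$ is the loss of the Hang Seng Index, and asymptotic independence is retained for 14 of 17 stocks. An index, however, is tied to its constituents by
$$
Y=\sum_{i=1}^d w_iX_i,\qquad w_i>0,\quad \sum_{i=1}^d w_i=1. \tag{3}
$$
Unless it is offset by gains, a large enough loss of one constituent is itself an extreme loss of the index. For a fixed index, the model used by WCL cannot hold for all constituents as $t\to0$; see Proposition 1. With many constituents it might still hold over a long range of levels. The length of that range is what limits extrapolation.

The closest earlier work keeps the dimension fixed. Das and Fasen-Hartmann (2018) study conditioning on the sum of two risks under hidden regular variation. Padoan, Rizzelli and Schiavone (2023) estimate the marginal expected shortfall with respect to a sum under multivariate regular variation. Chen, Furman and Lin (2025) bound it under dependence uncertainty. The smallest possible tail of a sum of nonnegative risks is treated by Dhaene and Denuit (1999) and, for heavy tails, by Kley and Klüppelberg (2016). We know of no earlier result on the range of levels over which (1) or (2) is compatible with (3).

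This paper finds that range for constituents with common tail parameters. The necessary conditions hold for every joint law in the class considered, and explicit factor models show that they are sharp. Relations (1) and (2) have different thresholds. In between, every stock can satisfy (1), although no joint law then makes (2) true for all of them. For equally weighted nonnegative losses, it follows that consistent extrapolation of all constituents down to $p\asymp1/n$ by the method of WCL needs at least of order $n^{(1-\eta)/(\eta(1-\gamma))}$ stocks.

Section 2 states the results, first for nonnegative and then for real losses. Section 3 describes the models that attain the bounds. Section 4 evaluates the thresholds at parameter values reported by WCL, and Section 5 contains all proofs. References to WCL follow the numbering of the arXiv version.

For positive sequences, $a\lesssim b$ means $a=O(b)$, $a\asymp b$ means $a\lesssim b\lesssim a$, and $a\ll b$ means $a=o(b)$. We write $\mathbf E[X;A]=\mathbf E[X1_A]$, $x^+=\max(x,0)$ and $x^-=\min(x,0)$. Constants $C$ do not depend on $n$ or on the stock.

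## 2 Main results

Fix $\gamma\in(0,1)$ and $\eta\in(1/(1+\gamma),1)$. This is the range of $\eta<1$ in which $\phi_0>0$. Put
$$
\alpha=\frac1\gamma,\qquad q=\frac1\eta,\qquad \kappa=1+\gamma-q,\qquad \bar\kappa=\max\{\gamma\eta,\ 1-(1-\gamma)q\}.
$$
Then $1<q<2$ and $0<\kappa<\bar\kappa<\gamma$.

The dimension $d$, the weights $w$ and a level $p\to0$ depend on $n$, and limits are taken as $n\to\infty$. Write
$$
\bar w=\max_iw_i,\qquad \|w\|_\alpha=\Big(\sum_iw_i^\alpha\Big)^{1/\alpha},\qquad N=p^{1-q}.
$$
We often use the identities
$$
p^{\kappa-\gamma}=N,\qquad p^{\kappa-\gamma q}=N^{1+\gamma},\qquad p^{\kappa-\bar\kappa}=N^{\max\{\gamma,\,1-\gamma\eta\}}. \tag{4}
$$

A *market* is a sequence of integrable random vectors $(X_1,\dots,X_d)$, defined for all large $n$, that satisfies Assumption 1 below. Its index $Y$ is given by (3) and has quantile function $Q$. Let $V$ be a standard uniform variable with $Y=Q(1-V)$. Thus $V=1-F_2(Y)$ if $F_2$ is continuous, and otherwise ties are broken at random. Then
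$$
\mathrm{TG}_t(X;Y)=\frac4{t^2}\,\mathbf E\big[X(t/2-V);\,V<t\big]. \tag{5}
$$

**Assumption 1.** As $x\to\infty$, $x^\alpha\mathbf P(X_i>x)\to1$ uniformly in $i$ and $n$.

**Assumption 2.** For a measure $H$ on $(0,\infty)$ with $0<\int s^{-\gamma}H(ds)<\infty$,
$$
\tau(x,y)=\int\min(x/s,\,y)^q\,H(ds).
$$

We fix any such $\tau$, and set
$$
I_r=\int_0^\infty rx^{r-1}\tau(x^{-\alpha},1)\,dx,\qquad \phi_0=\frac{2\kappa}{2-\kappa}I_1 .
$$
This is the constant in (2). For $r\gamma<q$, Fubini's theorem gives $I_r=q(q-r\gamma)^{-1}\int s^{-r\gamma}H(ds)$.

For a fixed law, Assumption 1 follows from the marginal condition of WCL up to a scale factor, and scale factors can be absorbed into the weights. Assumption 2 covers every limit in (1) with $I_1<\infty$. Indeed, such a limit is the distribution function of a homogeneous measure, $I_1<\infty$ excludes mass on the axes, and $H$ is the angular part. Note that $\tau(x,y)\le Cx^\gamma y^{q-\gamma}$, so $\tau(0+,1)=\tau(1,0+)=0$.

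We say that a relation holds *down to $p$* if it holds uniformly in $i$ along every sequence $t\to0$ with $t\ge p$. Equivalently, for each $\varepsilon>0$ there is $t_\varepsilon>0$ such that the relative error is below $\varepsilon$ on $[p,t_\varepsilon]$ for all large $n$. With $J_i(u,v)=\mathbf P(X_i>u^{-\gamma},V<v)$, the three relations of interest are
$$
\begin{aligned}
&\text{(LT)}\qquad J_i(tx,ty)\sim t^q\tau(x,y)\quad\text{for all }x,y>0,\\
&\text{(TG)}\qquad \mathrm{TG}_t(X_i;Y)\sim\phi_0t^{-\kappa},\\
&\text{(SM)}\qquad \mathbf E[X_i^2;V<t]\sim I_2t^{q-2\gamma}.
\end{aligned}
$$
Under Assumption 1, (LT) and (TG) are (1) and (2). The second moment relation (SM) identifies the variance in the limit theory of WCL, where $I_2$ is the variance of $W(1)$.

### 2.1 Positive loss

In this subsection all $X_i$ are nonnegative. We compare the total tail Gini functional with the value predicted by (2):
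$$
R(t)=\frac{\sum_iw_i\mathrm{TG}_t(X_i;Y)}{\phi_0t^{-\kappa}},\qquad R^*=\sup_{p\le t\le1}R(t).
$$
Thus $R^*$ is the largest factor by which the formula understates the total at levels down to $p$.

**Theorem 1.** (i) Every nonnegative market that satisfies (LT) down to $p$ has
$$
R^*\gtrsim\max\{1,\ \|w\|_\alpha N\},\qquad \bar wN^{1+\gamma}\ll R^*\ll N^{\max\{\gamma,\,1-\gamma\eta\}}. \tag{6}
$$

(ii) Conversely, let $\rho=\rho_n\ge1$ satisfy
$$
\max\{\|w\|_\alpha N,\ \bar wN^{1+\gamma}\}\ll\rho\ll N^{\max\{\gamma,\,1-\gamma\eta\}}. \tag{7}
$$
Then some nonnegative market satisfies (LT) down to $p$ and has $R(p)\sim\rho$ and $R^*\asymp\rho$.

The only gap between the two parts is that the term $\|w\|_\alpha N$ is matched up to a factor that grows arbitrarily slowly.

For equal weights, the dominant lower bound is as follows.

- It is $1$ when $d\ge N^{1/(1-\gamma)}$.
- It is $N/d^{1-\gamma}$ when $N\le d\le N^{1/(1-\gamma)}$.
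- It is $N^{1+\gamma}/d$ when $d\le N$.

In the last regime, the resulting bound $p^{-\gamma/\eta}/d$ for $R^*p^{-\kappa}$ *increases* as $\eta$ decreases. The reason is that weak dependence requires index quantiles high enough to hide the large losses of single stocks.

The next theorem gives the exact threshold for each of the three relations.

**Theorem 2.** Let the weights and the level $p\to0$ be given.

(i) Some nonnegative market satisfies (LT) down to $p$ if and only if
$$
\bar w\,N^{\min\{1,\,\gamma(1+\eta)\}}\to0 .
$$

(ii) Some nonnegative market satisfies (LT) and (TG) down to $p$ if and only if
$$
\bar w\,N^{1/(1-\gamma)}\to0 .
$$

(iii) Suppose $I_2<\infty$. Some nonnegative market satisfies (LT), (TG) and (SM) down to $p$ if and only if
$$
\gamma<\tfrac12\quad\text{and}\quad \bar w\,N^{(1-\gamma)/(1-2\gamma)}\to0 .
$$

The three exponents are strictly increasing, and none depends on the shape of $\tau$.

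We now turn to estimation from $n$ independent copies of the market vector. For stock $i$, let $X_{i,[j]}$ be its loss in the observation with the $j$th smallest value of $V$. The estimators of WCL can be written as
$$
\hat\theta_{i,k/n}=\frac{4n}{k^2(k-1)}\sum_{j<l\le k}(X_{i,[j]}-X_{i,[l]})\frac{l-j}{n+1},\qquad
\hat\theta_{i,t}=\Big(\frac k{nt}\Big)^{\hat\kappa_i}\hat\theta_{i,k/n},
$$
where $\hat\kappa_i$ estimates $\kappa$.

**Assumption 3.** We have $k/n\to0$, $k/n^{1-\eta}\to\infty$ and $p\le k/n$. Moreover, $(\hat\kappa_i-\kappa)\log\{k/(np)\}\to0$ in probability along every sequence $i=i(n)$.

The last requirement is implied by Condition (6) and Assumption 6 of WCL. We call the estimator *consistent down to $p$* if $\hat\theta_{i,t}/\mathrm{TG}_t(X_i;Y)\to1$ in probability for all sequences $i$ and $t\in[p,k/n]$.

**Corollary 1.** Let a nonnegative market satisfy (LT) and (TG) down to $k/n$, and suppose Assumption 3 holds. The estimator is consistent down to $p$ if and only if (TG) holds down to $p$. This requires $\bar wN^{1/(1-\gamma)}=O(1)$. If $\bar wN^{1/(1-\gamma)}\to0$, it holds in the market of Theorem 2(ii).

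The necessary condition makes no assumption on the dependence below the intermediate level. For equal weights and $p\asymp1/n$, it reads $d\gtrsim n^{(1-\eta)/(\eta(1-\gamma))}$.

### 2.2 General loss

For real losses, gains of other stocks can offset a large loss. We impose a uniform version of Assumption 7 of WCL.

**Assumption 4.** For some $\zeta>1$, $\sup_{n,i}\mathbf E|X_i^-|^\zeta<\infty$.

WCL reduce real losses to positive ones by arguing that $\mathrm{TG}_t(X^-;Y)$ is negligible. Accordingly, we ask that (TG) hold for both $X_i$ and $X_i^+$, with the same index $Y$. Define
$$
h(\zeta)=\max\Big\{q-1,\ \frac{(1-\kappa)(\gamma\zeta_*-1)}{(1-\gamma)(\zeta_*-1)}\Big\},\qquad \zeta_*=\min(\zeta,1/\kappa). \tag{8}
$$

**Theorem 3.** Let $w_i=1/d$. Suppose a market satisfies Assumption 4, that (LT) holds down to $p$, and that (TG) holds down to $p$ for both $X_i$ and $X_i^+$. Then $d\gtrsim p^{-h(\zeta)}$. Conversely, such a market exists whenever $d\gg p^{-h(\zeta)}$.

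**Remark 1.** The second term in (8) increases from $0$ at $\zeta=\alpha$ to $(q-1)/(1-\gamma)$ at $\zeta=1/\kappa$. It therefore crosses $q-1$ at some $\zeta_0\in(\alpha,1/\kappa)$. For $\zeta\ge1/\kappa$, gains do not change the critical order of Theorem 2(ii). For $\zeta_0<\zeta<1/\kappa$, heavier gains lower it. For $\zeta\le\zeta_0$, it stays at $N$. The theorem does not decide the boundary case $d\asymp p^{-h(\zeta)}$.

For a fixed index, neither common parameters nor Assumption 4 are needed.

**Proposition 1.** Let $X_1,\dots,X_d$ be fixed integrable real losses with index (3), all with continuous distributions. Suppose that $\mathbf P(X_i>x)\sim c_ix^{-1/\gamma_i}$ with $c_i>0$. Suppose also that each $(X_i,Y)$ satisfies (1) with $1/(1+\gamma_i)<\eta_i<1$ and a limit $\tau_i$ satisfying Assumption 2 for these parameters. Then (2) fails for at least one of $X_1,X_1^+,\dots,X_d,X_d^+$.

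## 3 Models

We use two models driven by a standard uniform factor $Z$, whose small values represent crashes. The principle that a fine-grained portfolio follows its conditional mean given the factor is familiar from credit risk (Gordy, 2003). Here it must also hold on joint tail events of probability $t^q\ll t$.

Put $c_0=q\int s^{-\gamma}H(ds)=(1-\kappa)I_1$ and $\beta=(q-1)/2$. Fix $v_0\in(0,1/4]$ with $c_0v_0^\beta\le1/4$. For nonnegative sequences $\delta,\sigma\to0$, let
$$
m(v)=c_0v^{-\kappa}+\delta v^{-\bar\kappa},\qquad A(v)=[\max(\sigma,v^\beta),\ v^{-\beta}].
$$
Given $Z=v<v_0$, the losses are independent and identically distributed, with two types.

1. With probability $qv^{q-1}H(ds)$, for $s\in A(v)$, the loss is $(sv)^{-\gamma}$.
2. The remaining probability is assigned as follows. If $\gamma(1+\eta)\ge1$, mass $\delta v^{q-1}$ goes to the value $v^{-\gamma q}$ and the rest to $0$. If $\gamma(1+\eta)<1$, all of it goes to the value $\delta v^{-\gamma\eta}$.

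Type 1 produces $\tau$. Type 2 raises the index without affecting (LT). The total probability of type 1 is at most $c_0v^{q-1-\beta\gamma}\le c_0v^\beta\le1/4$, so the law is well defined for large $n$.

Next we complete the margins. On $\{Z<v_0\}$, the variable $X_i^{-\alpha}$ has a subdensity $f$ on $(0,1/4)$. Writing $v=u/s$, type 1 contributes
$$
\int qv^{q-1}s^{-1}1\{v<v_0,\ s\in A(v)\}\,H(ds)\le c_0v_0^\beta\le\tfrac14
$$
to $f(u)$, because $s^{-1}\le s^{-\gamma}v^{-\beta}$ on $A(v)$. Type 2 contributes at most $\delta/q$ in the first case and $q\delta^{\alpha q}$ in the second. Hence $f\le1$ for large $n$. Let $\nu$ be the image of the measure $(1-f(u))\,du$ on $(0,1/4)$ under $u\mapsto u^{-\gamma}$.

**Model A.** Take $\sigma=0$, and suppose that
$$
\max\{\|w\|_\alpha p^{-\gamma},\ \bar wp^{-\gamma q}\}\ll m(p). \tag{9}
$$
Given $Z\ge v_0$, the losses are independent, with law $\nu/(1-v_0)$ on $(0,\infty)$ and the remaining mass at $0$.

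**Model B.** Suppose $w_i=1/d$, $\alpha<\zeta\le1/\kappa$ and $d\gg p^{-h(\zeta)}$. Take $\delta=0$, $\sigma=N/d$ and $\Lambda=p^{-(1-\kappa)/(\zeta-1)}$. By (8),
$$
\sigma\to0,\qquad \Lambda\ge p^{-\kappa},\qquad d^{1-\alpha}\Lambda^{\zeta-\alpha}\to0. \tag{10}
$$
Split the stocks into groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Given $Z\ge v_0$, a fair coin selects one group. Its losses are independent, with law $2\nu/(1-v_0)$ on $(0,\infty)$ and the remaining mass at $0$. Let $\Sigma$ be their contribution to the index. If $\Sigma\le\Lambda$, the stocks of the other group make equal gains such that $Y=0$. If $\Sigma>\Lambda$, their losses are $0$.

In both models, $\mathbf P(X_i>x)=x^{-\alpha}$ for $x\ge4^\gamma$, and no loss is negative on $\{Y>0\}$.

Also, $Y$ has no atoms in $(0,\infty)$. On $\{Z\ge v_0\}$ this holds because $\nu$ has a density. On $\{Z<v_0\}$, fix for each stock the alternative it takes and its value of $s$. Then $Z$ has a conditional density, and $Y$ is either zero or strictly decreasing in $Z$.

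## 4 Application

For equal weights, each condition in Theorem 2 has the form $d\gg p^{-a}$. Table 1 evaluates $a$ at four of the parameter pairs in Table 3 of WCL.

**Table 1.** Exponents $a$, with $p^{-a}$ at $p=0.001$ in brackets.

| Parameters from | $\gamma$ | $\eta$ | (LT) | with (TG) | with (TG), (SM) |
|---|---|---|---|---|---|
| CKH Holdings | 0.3744 | 0.8597 | 0.11 (2) | 0.26 (6) | 0.41 (17) |
| CLP Holdings | 0.4099 | 0.8214 | 0.16 (3) | 0.37 (13) | 0.71 (137) |
| Power Assets | 0.4203 | 0.7591 | 0.23 (5) | 0.55 (44) | 1.15 (2900) |
| HK & China Gas | 0.5285 | 0.7501 | 0.31 (8) | 0.71 (132) | impossible |

Each row describes a hypothetical index of nonnegative losses that all share these parameters. The theorems are asymptotic, so the bracketed numbers are orders of magnitude and do not constitute a test of the data. They suggest that the restriction is mild for the first two rows, and can matter at realistic index sizes for the last two.

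## 5 Proofs

We begin with three lemmas. The first recovers tail means from the tail Gini functional.

**Lemma 1.** Let $X$ be integrable, $M(t)=\mathbf E[X;V<t]$ and $T(t)=\mathrm{TG}_t(X;Y)$. Then
$$
T(t)=\frac4{t^2}\int_0^tM(s)\,ds-\frac2tM(t), \tag{11}
$$
$$
\frac{M(t)}t=\mathbf EX+\frac{T(1)-T(t)}2+\int_t^1T(s)\frac{ds}s. \tag{12}
$$
Consequently, if $\mathbf E|X_i|$ is bounded and (TG) holds down to $p$, then
$$
\mathbf E[X_i;V<t]\sim I_1t^{1-\kappa}\quad\text{down to }p. \tag{13}
$$

**Proof.** Identity (11) follows from (5) and $\int_0^tM(s)\,ds=\mathbf E[X(t-V)^+]$. Put $G(t)=2t^{-2}\int_0^tM(s)\,ds$. Then $-tG'(t)=T(t)$ and $M(t)/t=G(t)-T(t)/2$, which gives (12).

By (5), $|T(s)|\le2\mathbf E[|X|;V<s]/s$. So the part of the integral in (12) over $[t_\varepsilon,1]$ is bounded. Now (13) follows from $\phi_0(1/\kappa-1/2)=I_1$. ∎

The second lemma is a simple inequality of Fuk–Nagaev type (Nagaev, 1979).

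**Lemma 2.** Let $\xi_i\ge0$ be independent with $\mathbf P(\xi_i>x)\le3x^{-\alpha}$ for $x>0$, and let $\Sigma=\sum_iw_i\xi_i$. Then
$$
\mathbf P(\Sigma>y)\le C\big(e^{-y}+\|w\|_\alpha^\alpha\,y^{-\alpha}\big),\qquad y>0.
$$

**Proof.** Let $S=\sum_j\min(w_j\xi_j,1)$, and let $S_i$ be the same sum without its $i$th term. Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbf Ee^S\le\exp\{(e-1)\mathbf E\Sigma\}\le C$.

Moreover, $\Sigma\le S\max(1,\max_iw_i\xi_i)$. Hence $\Sigma>y$ implies that $S>y$, or that $w_i\xi_i(1+S_i)>y$ for some $i$. By independence,
$$
\mathbf P(\Sigma>y)\le Ce^{-y}+3y^{-\alpha}\sum_iw_i^\alpha\,\mathbf E(1+S)^\alpha .\qquad∎
$$

**Lemma 3.** (a) In Models A and B, (LT) holds down to $p$, and so does
$$
\sum_iw_i\mathrm{TG}_t(X_i;Y)\sim\phi_0t^{-\kappa}+\psi\delta t^{-\bar\kappa},\qquad \psi=\frac{2\bar\kappa}{(1-\bar\kappa)(2-\bar\kappa)}. \tag{14}
$$

(b) In Model B, and in Model A with $\delta=0$ under the condition of Theorem 2(ii), (TG) holds down to $p$ for $X_i$ and $X_i^+$.

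(c) In Model A with $\delta=0$, under the conditions of Theorem 2(iii), (SM) holds down to $p$.

**Proof.** Fix a sequence $t\to0$ with $t\ge p$, and fix $x,y>0$. All estimates are uniform in $i$. Statements about $X_i^2$ refer only to case (c). We use
$$
z^{-\gamma}\le m(vz)/m(v)\le z^{-\kappa},\qquad z\ge1. \tag{15}
$$

*Step 1: the relations with $Z$ in place of $V$.* Type 1 contributes
$$
t^q\int_0^yqz^{q-1}H\big(A(tz)\cap(0,x/z)\big)\,dz\sim t^q\tau(x,y)
$$
to $\mathbf P(X_i>(tx)^{-\gamma},Z<ty)$, by dominated convergence. Type 2 contributes at most $\delta(ty)^q$ in the first case. In the second case, a type 2 loss exceeds $(tx)^{-\gamma}$ only if $Z<\delta^{\alpha q}(tx)^q$. Both contributions are $o(t^q)$.

Further, $\mathbf E[X_i\mid Z=v]\le m(v)$ for $v<v_0$, and the ratio of the two sides tends to $1$ as $v\to0$ and $n\to\infty$. Thus
$$
\mathbf E[X_i;Z<ty]\sim\int_0^{ty}m(v)\,dv .
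$$
In the same way, $\mathbf E[X_i^2;Z<t]\sim I_2t^{q-2\gamma}$.

To pass from $Z$ to $V$, take any sequence $\ell\sim m(ty)$. Split the symmetric difference of $\{Y>\ell\}$ and $\{Z<ty\}$ into its part $D$ in $\{Z<v_0\}$ and its part $B$ in $\{Z\ge v_0\}$.

*Step 2: the event $D$.* Given $Z=v<v_0$, each loss is at most $b(v)$, where $b(v)=v^{-\gamma q}$ in Model A and $b(v)=(\sigma v)^{-\gamma}$ in Model B. The ratio $\bar wb(v)/m(v)$ decreases in $v$. At $v=p$ it tends to zero, by (9) in Model A and because it equals $\sigma^{1-\gamma}/c_0$ in Model B. Hence $\bar wb(tz)=o(m(t))$ for every fixed $z>0$.

For $tz<v_0$, let $\pi_n(z)$ be the supremum of $\mathbf P(D\mid Z=tz,X_i)$ over $i$ and over the possible values of $X_i$. Otherwise put $\pi_n(z)=0$.

Fix $z\ne y$, and condition on $Z=tz$. Then $w_iX_i=o(m(t))$. The variable $Y-w_iX_i$ is independent of $X_i$. It has mean $(1+o(1))m(tz)$ and variance at most $\bar wb(tz)m(tz)=o(m(t)^2)$. By (15), $m(tz)/\ell$ is eventually bounded away from $1$, from above if $z<y$ and from below if $z>y$. Chebyshev's inequality gives $\pi_n(z)\to0$.

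For large $z$ we use Chernoff's bound. A sum of independent variables in $[0,b]$ with mean at most $\mu$ exceeds $u$ with probability at most $(e\mu/u)^{u/b}$. For all large $n$ and all $z\ge\max(1,y)$, each term $w_jX_j$ is at most $\bar wb(t)\le\kappa\ell/6$. Applying the bound to $Y-w_iX_i$ with $u=\ell/2$, we obtain
$$
\pi_n(z)\le\{2e\,m(tz)/\ell\}^{3/\kappa}\le Cz^{-3}.
$$

For any $g\ge0$,
$$
\mathbf E[g(X_i);D]\le t\int_0^{v_0/t}\mathbf E[g(X_i)\mid Z=tz]\,\pi_n(z)\,dz .
$$
The relevant conditional expectations satisfy
$$
\mathbf E[X_i\mid Z=tz]\le m(t)\max(1,z^{-\gamma}),\qquad \mathbf E[X_i^2\mid Z=tz]\le C(tz)^{q-1-2\gamma},
$$
$$
\mathbf P\big(X_i>(tx)^{-\gamma}\mid Z=tz\big)\le Ct^{q-1}(z^{-\kappa}+z^{q-1})+1\{tz<\delta^{\alpha q}(tx)^q\}.
$$
The last bound uses Markov's inequality for type 1, and its indicator contributes $o(t^q)$. All powers of $z$ here have exponents in $(-1,1)$, so they are integrable against $\min(1,Cz^{-3})$. Dominated convergence yields
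$$
\mathbf P(D)=o(t),\qquad \mathbf P\big(D,\,X_i>(tx)^{-\gamma}\big)=o(t^q),
$$
$$
\mathbf E[X_i;D]=o(tm(t)),\qquad \mathbf E[X_i^2;D]=o(t^{q-2\gamma}).
$$

*Step 3: the event $B$.* Put $\lambda=\ell$ in Model A and $\lambda=\Lambda$ in Model B. We claim that
$$
\lambda\gtrsim m(t),\qquad \|w\|_\alpha^\alpha\lambda^{1-\alpha}=o(tm(t)),\qquad (\bar w/\lambda)^\alpha=o(t^q). \tag{16}
$$
In Model A this follows from (9), since $t^\gamma m(t)$ and $t^{\gamma q}m(t)$ increase in $t$. In Model B, (10) gives the first statement and
$$
(d\Lambda)^{1-\alpha}=o(\Lambda^{1-\zeta})=o(p^{1-\kappa}), \tag{17}
$$
which implies the second. The third follows from (17), because $\alpha(1-\kappa)/(\alpha-1)=(q-\gamma)/(1-\gamma)>q$.

Condition on $Z\ge v_0$ and, in Model B, on the coin. The variables $\xi_i=X_i^+$ then satisfy the hypotheses of Lemma 2. On $B$ we have $X_i=\xi_i$ and $Y=\Sigma>\lambda$. Since $\lambda\gtrsim t^{-\kappa}$, Lemma 2 and (16) give $\mathbf P(\Sigma>\lambda/2)=o(t)$ and
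$$
\mathbf P(B)=o(t),\qquad \mathbf E[Y;B]=o(tm(t)).
$$
If $\Sigma>\lambda$, then $w_i\xi_i>\lambda/2$ or $\Sigma-w_i\xi_i>\lambda/2$. So, by independence,
$$
\mathbf E[g(\xi_i);\Sigma>\lambda]\le\mathbf E[g(\xi_i);w_i\xi_i>\lambda/2]+\mathbf Eg(\xi_i)\,\mathbf P(\Sigma>\lambda/2).
$$
This gives $\mathbf P(B,X_i>(tx)^{-\gamma})=o(t^q)+o(t^2)=o(t^q)$. For $1\le r<\alpha$, it also gives
$$
\mathbf E[X_i^r;B]\le C(\bar w/\lambda)^{\alpha-r}+o(t). \tag{18}
$$

*Step 4: conclusion.* With $\ell=m(ty)$, Steps 2 and 3 show that $\mathbf P(Y>m(ty))\sim ty$ for every $y>0$. By (15), $Q(1-ty)\sim m(ty)$. We may therefore take $\ell=Q(1-ty)$, for which $\{Y>\ell\}=\{V<ty\}$ almost surely. Steps 1–3 now give (LT) and
$$
\mathbf E[Y;V<ty]=\int_0^{ty}m(v)\,dv+o(tm(t)). \tag{19}
$$
For $y\le1$, the left side is nonnegative and increasing in $y$, so it is $O(tm(t))$ uniformly. Insert (19) into (11) and use dominated convergence. This proves (14).

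For (b) and (c), note the identity
$$
(\bar wt^\kappa)^{\alpha-r}=t^{q-r\gamma}\;\bar w^{\alpha-r}\,(t^{1-q})^{1+\alpha-r}, \tag{20}
$$
in which $t^{1-q}\le N$. The conditions on $\bar w$ in Theorem 2(ii) and (iii) say that $\bar w^{\alpha-r}N^{1+\alpha-r}\to0$ for $r=1$ and $r=2$, respectively. In Model A with $\delta=0$ we have $\lambda\asymp t^{-\kappa}$. As $q-r\gamma<1$, the bound (18) is then $o(t^{q-r\gamma})$. In Model B the same holds for $r=1$ by (17).

For $r=1$, this proves (19) with $X_i$ in place of $Y$, and (TG) follows as before. It also holds for $X_i^+$, since $X_i=X_i^+$ on $\{V<t\}$. For $r=2$, it proves (SM). ∎

In the remaining proofs, write $\mathrm{ES}=\mathbf E[Y\mid V<p]$. Since $\mathrm{ES}\ge Q(1-p)$,
$$
Y\le\mathrm{ES}\quad\text{on }\{V\ge p\}. \tag{21}
$$
We also use the superadditivity of $x\mapsto(x-y)^+$ on $[0,\infty)$, as in Dhaene and Denuit (1999). Together with Assumption 1 it gives, for any sequence $y\to\infty$,
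$$
\mathbf E\Big(\sum_iw_iX_i^+-y\Big)^+\ge\sum_i\mathbf E(w_iX_i-y)^+\asymp\|w\|_\alpha^\alpha\,y^{1-\alpha}. \tag{22}
$$

**Proof of Theorem 1.** (i) We first bound $\mathrm{ES}$ from below in three ways. By (LT),
$$
\mathrm{ES}\ge p^{-1-\gamma}\sum_iw_iJ_i(p,p)\gtrsim p^{-\kappa}.
$$
In particular, $\mathrm{ES}\to\infty$.

By (21) and (22), $p\,\mathrm{ES}\ge\mathbf E(Y-\mathrm{ES})^+\gtrsim\|w\|_\alpha^\alpha\mathrm{ES}^{1-\alpha}$. Hence $\mathrm{ES}\gtrsim\|w\|_\alpha p^{-\gamma}$.

Now take $i$ with $w_i=\bar w$. By (21), $X_i>\mathrm{ES}/\bar w$ implies $V<p$. Thus, for each $\varepsilon>0$,
$$
\mathbf P\big(X_i>\max\{\mathrm{ES}/\bar w,\ (\varepsilon p)^{-\gamma}\}\big)\le J_i(\varepsilon p,p)\sim\tau(\varepsilon,1)p^q .
$$
Since $\varepsilon p\gg p^q$, the maximum must eventually equal $\mathrm{ES}/\bar w$. Letting $\varepsilon\downarrow0$ gives
$$
\mathrm{ES}\gg\bar wp^{-\gamma q}. \tag{23}
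$$

By linearity, $\sum_iw_i\mathrm{TG}_t(X_i;Y)=\mathrm{TG}_t(Y;Y)$. This is nonnegative, because $Y$ is a nonincreasing function of $V$. So (12) gives $\mathrm{ES}\le C+\phi_0R^*p^{-\kappa}/\kappa$, and hence $R^*\gtrsim p^\kappa\mathrm{ES}$. The three lower bounds in (6) follow from (4).

For the upper bound, let $t\to0$ with $t\ge p$, and put $F(x)=\max_i\mathbf P(X_i>x,V<t)$. By (LT), $J_i(s,s)\le Cs^q$ for all $s\ge p$ and all large $n$. We split $\int_0^\infty F(x)\,dx$ at $t^{-\gamma}$.

For $x\le t^{-\gamma}$, write $x=zt^{-\gamma\eta}$ and $s=x^{-\alpha}\ge t$. Then $F(x)/t\le\min(1,Cz^{-\alpha q})$. For fixed $z$, we have $s\to0$ and $t/s\to0$. So eventually
$$
F(x)\le\max_iJ_i(s,\varepsilon s)\sim\tau(1,\varepsilon)z^{-\alpha q}t .
$$
Hence $F(x)/t\to0$. By dominated convergence, this part of the integral is $o(t^{1-\gamma\eta})$.

For $x>t^{-\gamma}$, write $x=zt^{-\gamma q}$. Then $F(x)/t^q\le C\min(1,z^{-\alpha})$. For fixed $z$, eventually $F(x)\le\max_iJ_i(\varepsilon t,t)\sim\tau(\varepsilon,1)t^q$. So this part is $o(t^{(1-\gamma)q})$.

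It follows that $\mathrm{TG}_t(Y;Y)\le2t^{-1}\int_0^\infty F(x)\,dx=o(t^{-\bar\kappa})$. Thus $R(t)=o(p^{\kappa-\bar\kappa})$ along every such sequence. Since $R$ is bounded on every fixed interval $[t_0,1]$, we get $R^*\ll p^{\kappa-\bar\kappa}$.

(ii) Define $\delta$ by $\psi\delta p^{-\bar\kappa}=(\rho-1)\phi_0p^{-\kappa}$. Then $m(p)\asymp\rho p^{-\kappa}$. By (4) and (7), $\delta\to0$ and (9) holds. In Model A, Lemma 3(a) gives (LT) and
$$
R(t)\sim1+(\rho-1)(p/t)^{\bar\kappa-\kappa}\quad\text{down to }p .
$$
As $R$ is bounded on $[t_0,1]$, we obtain $R(p)\sim\rho$ and $R^*\asymp\rho$. ∎

**Proof of Theorem 2.** (i) Put $a=\min\{1,\gamma(1+\eta)\}$, so that $\max\{\gamma,1-\gamma\eta\}=1+\gamma-a$. The second part of (6) shows that $\bar wN^a\to0$ is necessary.

Conversely, suppose $\bar wN^a\to0$. Since $\|w\|_\alpha\le\bar w^{1-\gamma}$ and $a\le1$,
$$
\|w\|_\alpha N\ll N^{1-a+\gamma a}\le N^{1+\gamma-a},\qquad \bar wN^{1+\gamma}\ll N^{1+\gamma-a}.
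$$
So some $\rho\ge1$ satisfies (7), and Theorem 1(ii) applies.

(ii) and (iii), *sufficiency.* The condition in (iii) implies the one in (ii). The latter implies $\|w\|_\alpha N\to0$ and $\bar wN^{1+\gamma}\to0$. Thus (9) holds with $\delta=0$, and Lemma 3 applies to Model A.

(ii) and (iii), *necessity.* Let $r=1$ or $r=2$, respectively, and take $i$ with $w_i=\bar w$. By (13), $\mathrm{ES}\sim I_1p^{-\kappa}$. By (13) or (SM),
$$
\frac{\mathbf E[X_i^r;V<p]}{p^{q-r\gamma}}=\int_0^\infty rz^{r-1}\frac{J_i(pz^{-\alpha},p)}{p^q}\,dz\to I_r .
$$
By (LT), the integrand converges pointwise to a function with integral $I_r$. By Scheffé's lemma it converges in $L^1$. Now (23) gives $p^\gamma\mathrm{ES}/\bar w\to\infty$, so the integral over $z>p^\gamma\mathrm{ES}/\bar w$ tends to zero. On that range the restriction $V<p$ is automatic by (21). Therefore
$$
\int_{\mathrm{ES}/\bar w}^\infty rx^{r-1}\mathbf P(X_i>x)\,dx=o(p^{q-r\gamma}).
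$$
This forces $r<\alpha$ and $(\bar wp^\kappa)^{\alpha-r}=o(p^{q-r\gamma})$. By (20), these are the stated conditions. ∎

**Proof of Corollary 1.** Fix a sequence $i$, and put $u=k/n$ and $\hat M_j=n^{-1}\sum_{l\le j}X_{i,[l]}$. Summation by parts gives
$$
\hat\theta_{i,u}=\frac n{(n+1)u}\Big(\frac4{k-1}\sum_{j<k}\hat M_j-2\hat M_k\Big). \tag{24}
$$

For $0<y\le2$, the function $z\mapsto u^{-q}J_i(uz^{-\alpha},uy)$ converges pointwise to $\tau(z^{-\alpha},y)$, whose integral is $I_1y^{1-\kappa}$. For $y=2$ the convergence holds in $L^1$, by (13) and Scheffé's lemma. By domination it then holds in $L^1$ for every $y\le2$.

Choose $K\to\infty$ with $K=o(nu^q)$, and truncate $X_i1\{V<uy\}$ at $Ku^{-\gamma}$. The removed part has mean $o(u^{1-\kappa})$. The sample average of the truncated part has variance at most $CKu^{1-\kappa-\gamma}/n=o(u^{2-2\kappa})$. So the sample average of $X_i1\{V<uy\}$, divided by $u^{1-\kappa}$, tends to $I_1y^{1-\kappa}$ in probability.

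The $\lfloor ky\rfloor$th smallest value of $V$ is $uy(1+o_{\mathbf P}(1))$. By monotonicity, $\hat M_{\lfloor ky\rfloor}/u^{1-\kappa}\to I_1y^{1-\kappa}$ in probability, uniformly on $[0,1]$. Then (24) and Assumption 3 give
$$
\hat\theta_{i,t}/(\phi_0t^{-\kappa})\to1\quad\text{in probability},\qquad p\le t\le u .
$$
Consistency down to $p$ is therefore equivalent to (TG) down to $p$.

If (TG) holds down to $p$, then $\mathrm{ES}\sim I_1p^{-\kappa}$ by (13). For $i$ with $w_i=\bar w$, (21) and (13) give
$$
(\bar wp^\kappa)^{\alpha-1}\asymp\mathbf E(X_i-\mathrm{ES}/\bar w)^+\le\mathbf E[X_i;V<p]\lesssim p^{1-\kappa}.
$$
By (20), this is $\bar wN^{1/(1-\gamma)}=O(1)$. The last assertion follows from Theorem 2(ii). ∎

**Proof of Theorem 3.** Put $Y_1=\sum_iw_iX_i^+$ and $Y_2=\sum_iw_i|X_i^-|$, so that $Y=Y_1-Y_2$. Applying (13) to $X_i$ and to $X_i^+$ gives
$$
\mathrm{ES}\sim I_1p^{-\kappa},\qquad \mathbf E[Y_1;V<p]\lesssim p^{1-\kappa},\qquad \mathbf E[Y_2;V<2p]=o(p^{1-\kappa}). \tag{25}
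$$

We first show that $d\gtrsim N$. Choose $x$ with $H((0,x))>0$, so that $\tau(x,2)>\tau(x,1)$. By (LT), the events
$$
E_i=\{X_i>(px)^{-\gamma},\ p\le V<2p\}
$$
satisfy $\min_i\mathbf P(E_i)\gtrsim p^q$. Suppose that $d/N\to0$ along a subsequence. Then eventually $Y_1\ge(px)^{-\gamma}/d\ge2\,\mathrm{ES}$ on $\bigcup_iE_i$. By (21), $Y_2\ge Y_1/2$ on this union. Hence
$$
\mathbf E[Y_2;V<2p]\ge\frac{(px)^{-\gamma}}{2d}\sum_i\mathbf P(E_i)\gtrsim p^{q-\gamma}=p^{1-\kappa},
$$
which contradicts (25).

Next let $y=2I_1p^{-(1-\kappa)/(\zeta_*-1)}$. Since $\zeta_*\le1/\kappa$, eventually $y\ge\mathrm{ES}$. By (21), $Y_1-2y\le Y_2-y$ on $\{V\ge p\}$. By Minkowski's inequality, $\mathbf EY_2^{\zeta_*}\le C$. So (22) and (25) give
$$
(dy)^{1-\alpha}\lesssim\mathbf E(Y_1-2y)^+\le\mathbf E[Y_1;V<p]+\mathbf E(Y_2-y)^+\lesssim p^{1-\kappa}+y^{1-\zeta_*}\lesssim p^{1-\kappa}.
$$
Solving for $d$ gives the second exponent in (8). Thus $d\gtrsim p^{-h(\zeta)}$.

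For the converse, the case $\zeta\ge1/\kappa$ is covered by Theorem 2(ii). If $\zeta<\zeta_0$, replace $\zeta$ by $\zeta_0$. This leaves $h$ unchanged and strengthens Assumption 4. So we may assume $\alpha<\zeta<1/\kappa$ and use Model B.

Lemma 3 gives (LT) and both forms of (TG). Each group has total weight at least $1/3$, so $|X_i^-|\le3\Sigma\,1\{\Sigma\le\Lambda\}$ on $\{Z\ge v_0\}$. Elsewhere $X_i^-=0$. By Lemma 2 and (10),
$$
\mathbf E|X_i^-|^\zeta\le C\int_0^\Lambda y^{\zeta-1}\big(e^{-y}+d^{1-\alpha}y^{-\alpha}\big)\,dy\le C\big(1+d^{1-\alpha}\Lambda^{\zeta-\alpha}\big)\le C .
$$
So Assumption 4 holds. ∎

**Proof of Proposition 1.** Rescale the losses and weights so that all $c_i=1$. Label the stocks so that $\kappa_1=1+\gamma_1-1/\eta_1$ is the largest of the corresponding exponents $\kappa_i$.

Suppose (2) holds for all $X_i$ and $X_i^+$, and let $p\to0$. Apply Lemma 1 to each stock with its own parameters. In the notation of the previous proof,
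$$
\mathrm{ES}=O(p^{-\kappa_1}),\qquad \mathbf E[Y_2;V<2p]=o(p^{1-\kappa_1}).
$$
The event $E_1$, defined with $\gamma_1$ and $\tau_1$, has probability of order $p^{1/\eta_1}$. On it, (21) gives
$$
Y_2\ge w_1(px)^{-\gamma_1}-\mathrm{ES}\gtrsim p^{-\gamma_1},
$$
because $\kappa_1<\gamma_1$. Hence $\mathbf E[Y_2;V<2p]\gtrsim p^{1-\kappa_1}$, a contradiction. ∎
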